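# Minimax Spectrum Estimation for High Dimensional Transelliptical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the eigenvalues of a $d\times d$ latent correlation matrix can be learned from $n$ observations that have arbitrary tails and pass through unknown monotone marginal transforms. For matrices of bounded operator norm, the minimax mean absolute error per eigenvalue is of order $\log(1+\sqrt{d/n})/\log d$ for all $n\ge1$ and $d\ge2$. In particular, ranks reveal the spectrum from far fewer observations than variables. The rate is attained in polynomial time by a $U$-statistic whose input is a series form of the sine-transformed Kendall's tau matrix. The lower bound holds already for Gaussian data. As a consequence, we also obtain the minimax rate for the classical problem of estimating the spectrum of a Gaussian covariance matrix.

## 1. Introduction

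We study the estimation of the population spectrum of a high dimensional, possibly heavy-tailed distribution. The observations are independent copies of a vector $X\in\mathbb R^d$ following the transelliptical model

$$
(f_1(X_1),\dots,f_d(X_d))^T=B\zeta,\qquad BB^T=\Sigma,\qquad \Sigma_{jj}=1. \tag{1}
$$

Here $f_1,\dots,f_d$ are unknown strictly increasing functions, and $\zeta$ has an unknown spherically symmetric law without atoms. A Gaussian $\zeta$ gives the nonparanormal model. The target is the sorted vector $\lambda(\Sigma)$ of eigenvalues, and the loss is $d^{-1}\|\widehat\lambda-\lambda(\Sigma)\|_1$.

The spectrum describes how much variation principal components can explain, so it is useful to know it before there are enough data to find the components. Sample eigenvalues are inconsistent for this purpose unless $d/n\to0$. Kong and Valiant (2017) showed that consistency is nevertheless possible with $n=o(d)$ when the data are a linear image of independent variables with bounded fourth moments. Their work leaves two questions. The first is the optimal rate, which to our knowledge has been unknown even for Gaussian data with $n=d$. The second is whether a sublinear sample suffices without linear structure and moment conditions.

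We answer both questions. Over matrices of bounded operator norm, the minimax risk is of order

$$
R_{n,d}=\frac{\log\big(1+\sqrt{d/n}\big)}{\log d}, \tag{2}
$$

both for model (1) and for Gaussian covariance matrices.

Our contribution has two parts. First, we construct a rank-based estimator attaining (2). Its analysis rests on a dimension-free variance bound for quadratic forms in Gaussian signs, valid for singular $\Sigma$, and on a variance bound for symmetrized traces whose degree grows with $d$. Second, we prove the matching lower bound. We show that two randomly rotated matrices with enough equal spectral moments generate nearly the same data, by comparing the loop equations of two unitary integrals.

### 1.1 Related Literature

Consistent spectrum estimators for $d/n$ converging to a constant were developed by El Karoui (2008) and Ledoit and Wolf (2015). The closest work is Kong and Valiant (2017), who estimate spectral moments by cycle statistics and fit a measure by linear programming. We follow this general plan. Their bound for the $k$-th moment carries a factor $k^{O(k)}$, which gives error of order $\log\log d/\log d$ when $n\asymp d$. Sketching lower bounds for Schatten norms (Li and Woodruff, 2016) address individual moments of fixed order. For a matrix observed in additive Gaussian noise, Thépaut and Verzelen (2024) use polynomial approximation to estimate singular values with a logarithmic gain over plug-in methods.

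The sine transform of Kendall's tau was used for high dimensional copula models by Liu et al. (2012). Operator norm bounds appear in Mitra and Zhang (2014), Wegkamp and Zhao (2016) and Han and Liu (2017). For bounded spectra, these bounds vanish only if $d=o(n)$. Barber and Kolar (2018) prove that Gaussian sign vectors are sub-Gaussian under a bounded condition number. Bandeira et al. (2017) and Li et al. (2023) find limiting spectra of Kendall's tau matrices, and Karamikabir and Arashi (2026) study eigenvalue shrinkage in nonparanormal models. We know of no earlier consistent spectrum estimator for (1) with $n=o(d)$.

Several of our tools are borrowed. Unbiased estimation of a Taylor polynomial around a pilot is classical (Nemirovski, 2000), and Zhou et al. (2021) develop such expansions through degenerate $U$-statistics. Matching moments in local windows is due to Han et al. (2018). The perturbative analysis of loop equations for unitary integrals comes from Collins et al. (2009) and Guionnet and Novak (2015). We prove the finite dimensional comparison that we need.

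### 1.2 Notation

We write $\|A\|$, $\|A\|_F$ and $\|A\|_*$ for the operator, Frobenius and nuclear norms, and $\circ$ for the entrywise product. For symmetric $A$, let $\lambda(A)$ list the eigenvalues in increasing order, and let $\nu_A$ put unit mass at each of them. The Lidskii–Mirsky inequality gives

$$
\operatorname{dist}(A,A'):=\frac{\|\lambda(A)-\lambda(A')\|_1}{d}\le\frac{\|A-A'\|_*}{d}\le\frac{\|A-A'\|_F}{\sqrt d}\le\|A-A'\|. \tag{3}
$$

For measures of equal mass, $\mathcal W(\nu,\nu')$ is the supremum of $\int g\,d(\nu-\nu')$ over 1-Lipschitz $g$. Thus $\mathcal W(\nu_A,\nu_{A'})=d\operatorname{dist}(A,A')$. The $r$-th derivative of a matrix function $F$ is the multilinear form $D^rF$. Constants $c,C$ may change between lines and never depend on $n$ or $d$.

## 2. Preliminaries

Fix $L>1$, and let $\mathcal T_d(L)$ be the set of distributions (1) with $\|\Sigma\|\le L$. Singular matrices are allowed.

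Let $X,X'$ be independent copies and put $s=\operatorname{sign}(X-X')$. By monotonicity, $s=\operatorname{sign}(B(\zeta-\zeta'))$. The vector $\zeta-\zeta'$ is spherically symmetric and almost surely nonzero. Hence $s$ has the law of $\operatorname{sign}(G)$ with $G\sim N(0,\Sigma)$. The Kendall's tau matrix $T=\mathbb E ss^T$ therefore equals $(2/\pi)\arcsin\Sigma$ entrywise, and

$$
\Sigma=\sum_{q\text{ odd}}c_qT^{\circ q},\qquad c_q=(-1)^{(q-1)/2}\frac{(\pi/2)^q}{q!}. \tag{4}
$$

Entrywise multiplication by a correlation matrix does not increase the operator norm. The Taylor coefficients of $(2/\pi)\arcsin$ are nonnegative and sum to one. Consequently,

$$
\|T^{\circ q}\|\le\|T\|\le\|\Sigma\|,\qquad q\ge1. \tag{5}
$$

## 3. Estimation Methods

The procedure uses $L$ and a constant $\kappa\ge1$ depending only on $L$, specified in Theorem 1.

### 3.1 Kendall's Tau Series Statistic

From $2M$ observations, form $M$ independent sign vectors by pairing. For odd $q$, let $M_q=\lfloor M/(2q^3)\rfloor$, so that $\sum_q qM_q\le M$. For $i\le M_q$, let $x_{q,i}$ be the entrywise product of $q$ sign vectors, with no sign vector used twice. Then $\mathbb E x_{q,i}x_{q,i}^T=T^{\circ q}$. In view of (4), define

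$$
W_M=\sum_{q\text{ odd}:\,M_q\ge1}\frac{c_q}{M_q}\sum_{i=1}^{M_q}x_{q,i}x_{q,i}^T. \tag{6}
$$

### 3.2 Spectral Localization

Set

$$
\sigma=\sqrt{d/n},\qquad m=\left\lfloor\frac{\log d}{4\log\big(5\sqrt\kappa\,(1+\sigma)\big)}\right\rfloor. \tag{7}
$$

We choose a pilot $\Sigma_0$ and a radius $\delta$ as follows.

- If $n<4d$, take $\Sigma_0=0$ and $\delta=L+\kappa$.
- If $n\ge4d$, take $\Sigma_0=W_{\lfloor n/4\rfloor}$, computed from the first half of the sample, and $\delta=20\kappa\sigma$.

When $m<3$, we output $\lambda(\Sigma_0)$. Suppose from now on that $m\ge3$.

Divide the line into cells $[tm\delta,(t+1)m\delta)$, $t\in\mathbb Z$. Choose a residue of $t$ modulo $m$ whose cells together contain at most $d/m$ eigenvalues of $\Sigma_0$, and call those cells *buffers*. A *window* is a run of $m$ consecutive cells beginning with a buffer. For each window $b$ containing $p_b\ge1$ eigenvalues, let the columns of $V_b\in\mathbb R^{d\times p_b}$ be the corresponding orthonormal eigenvectors. Let $J_b=[a_b,a_b+3m^2\delta]$ have the window as its middle third.

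### 3.3 Moment Estimation

Let $M=\lfloor n/(4m)\rfloor$. From the remaining observations, compute independent copies $W^{(1)},\dots,W^{(m)}$ of $W_M$. Put

$$
k_0=\lfloor m^3/9\rfloor,\qquad \omega_k=\frac{\pi k}{3m^2\delta},\qquad g_{bk}(x)=\cos(\omega_k(x-a_b)),\qquad 1\le k\le k_0.
$$

Note that $\omega_k\delta\le m/8$. Let $P_{bk}$ be the Taylor polynomial of degree $m$ of the map $A\mapsto\operatorname{tr}g_{bk}(A)$ at $V_b^T\Sigma_0V_b$. We estimate the local moments by

$$
\widehat\theta_{bk}=\frac1{m!}\sum_{\emptyset\ne I\subset\{1,\dots,m\}}(-1)^{m-|I|}|I|^m\,P_{bk}\Big(\frac1{|I|}\sum_{i\in I}V_b^TW^{(i)}V_b\Big). \tag{8}
$$

This polarization formula evaluates a fully symmetrized $U$-statistic using fewer than $2^m\le d$ terms.

### 3.4 Eigenvalue Recovery

Place a grid of spacing $\delta2^{-m}/m$ on $J_b$. Among nonnegative measures of mass $p_b$ on the grid, let $\widehat\nu_b$ minimize

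$$
\sum_{k\le k_0}\Big|\int g_{bk}\,d\nu-\widehat\theta_{bk}\Big|.
$$

Put $\widehat\nu=\sum_b\widehat\nu_b$, and let $\widehat\lambda_j$ be the $(j-1/2)/d$ quantile of $\widehat\nu/d$.

The procedure uses polynomially many eigendecompositions, matrix exponentials and linear programs, each of polynomial size. Indeed, the Taylor terms of $e^{i\omega(A+H)}$ up to order $m$ form the first block row of $e^{i\omega\mathbb A}$, where $\mathbb A$ has $m+1$ diagonal blocks $A$ and superdiagonal blocks $H$.

## 4. Theoretical Properties

Sections 3.2–3.4 use the data only through $W_M$. We state the required properties separately, so that other input statistics are covered as well. Throughout, $d\ge2$.

**Assumption 4.1 (Input statistic)** *There is $\kappa\ge1$ such that, for each $M\ge1$, the symmetric matrix $W_M$ is computed from $2M$ observations and satisfies:*

*(a) $\|\mathbb EW_M-\Sigma\|\le\kappa/M$;*

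*(b) $\operatorname{Var}(\operatorname{tr}(AW_M))\le\kappa\|A\|_F^2/M$ for every real matrix $A$;*

*(c) $(\mathbb E\|W_M-\Sigma\|^d)^{1/d}\le\kappa(\sqrt{d/M}+d/M)$.*

For data from $N(0,\Sigma)$ with any covariance matrix satisfying $\|\Sigma\|\le L$, the sample second moment matrix satisfies this assumption. Part (b) follows from $\operatorname{Var}(X^TAX)\le2L^2\|A\|_F^2$, and part (c) from Lemma 10.

### 4.1 Rate of Convergence

The first theorem shows that ranks provide an equally good input.

**Theorem 1 (Kendall's tau series)** *For every distribution in $\mathcal T_d(L)$, the statistic (6) satisfies Assumption 4.1 with $\kappa=CL^2$, where $C$ is absolute.*

The next theorem converts any such input into a spectrum estimator.

**Theorem 2 (Upper bound)** *Suppose $\|\Sigma\|\le L$ and Assumption 4.1 holds. For all $n\ge1$,*

$$
\mathbb E\,d^{-1}\|\widehat\lambda-\lambda(\Sigma)\|_1\le C(L,\kappa)\,R_{n,d}.
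$$

*Part (c) of the assumption is needed only when $n\ge4d$.*

Both proofs are in Appendix A. Parts (a) and (b) also hold for the sample second moment matrix in the fourth moment model of Kong and Valiant (2017). At $n=d$, Theorem 2 thus improves their error to $O(1/\log d)$ in their own setting. For all $n\ge d$, it improves the plug-in rate $\sqrt{d/n}$ by a factor of order $\log d$.

### 4.2 Optimality of the Rate

**Theorem 3 (Lower bound)** *For each $L>1$ there is $c(L)>0$ with the following property. Given $n\ge1$ observations from $N(0,\Gamma)$ in dimension $d\ge2$,*

$$
\inf_{\widehat\lambda}\ \sup_{\Gamma\succ0:\,\|\Sigma\|\le L}\mathbb E\,d^{-1}\|\widehat\lambda-\lambda(\Sigma)\|_1\ge c(L)\,R_{n,d}
$$

*in each of two cases:*

1. *$\Sigma=\Gamma$;*
2. *$\Sigma$ is the correlation matrix of $\Gamma$.*

Appendix B contains the proof. The distributions in the second case belong to $\mathcal T_d(L)$, so the three theorems combine as follows.

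**Corollary 4 (Minimax rate)** *Up to constants depending only on $L$, the minimax risk equals $R_{n,d}$ both for the latent correlation spectrum over $\mathcal T_d(L)$ and for the covariance spectrum over centered Gaussian distributions with $\|\Sigma\|\le L$.*

For accuracy $\varepsilon\le c/\log d$, the sample complexity is therefore of order $d/(\varepsilon^2\log^2d)$. For $C/\log d\le\varepsilon\le c$, it is $d^{1-\Theta(\varepsilon)}$. As $d\to\infty$, uniformly consistent estimation is possible exactly when $n\ge d^{1-o(1)}$.

## 5. Discussion

Unknown marginal transforms and arbitrary elliptical tails change the minimax risk of spectrum estimation by at most a constant factor, at every sample size. Our procedure requires a known bound $L$, and its constants are not tuned for practice. It remains to find the sharp dependence on $L$ and the constant in the exponent of $d^{1-\Theta(\varepsilon)}$.

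## Appendix A. Proof of the Upper Bounds

The three lemmas stated in this appendix are proved in Appendix C.

### A.1 Proof of Theorem 1

**Lemma 5 (Quadratic forms in signs)** *Let $\Sigma$ be a correlation matrix with $\|\Sigma\|\le L$, and let $s=\operatorname{sign}(G)$ with $G\sim N(0,\Sigma)$. Then $\operatorname{Var}(s^TAs)\le16L^2\|A\|_F^2$ for all real $A$.*

A term of (4) is omitted from (6) only if $2q^3>M$. By (5),

$$
\|\mathbb EW_M-\Sigma\|\le\frac{2L}M\sum_q|c_q|q^3,
$$

which proves (a).

For retained terms, $M_q\ge M/(4q^3)$. Condition on all but one factor of $x_{q,i}$. The quadratic form $x_{q,i}^TAx_{q,i}$ becomes $s^T\widetilde As$ with $\|\widetilde A\|_F=\|A\|_F$. By Lemma 5 and the Efron–Stein inequality, its unconditional variance is at most $16qL^2\|A\|_F^2$. Independence gives

$$
\operatorname{Var}(\operatorname{tr}(AW_M))\le\frac{64L^2\|A\|_F^2}{M}\sum_qc_q^2q^4,
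$$

which proves (b).

Lemma 9 gives $\mathbb Ee^{v^Ts}\le\prod_j\cosh(Lv_j)^{1/L}\le e^{L\|v\|_2^2/2}$. The same conditioning extends this bound to $x_{q,i}$. Apply Lemma 10 to each inner average in (6), and sum using Minkowski's inequality. Since $\sum_q|c_q|q^3<\infty$, this and (a) prove (c). ∎

### A.2 Proof of Theorem 2

Constants here may depend on $L$ and $\kappa$. In both cases of Section 3.2,

$$
\delta\log(5\sqrt\kappa(1+\sigma))\le C\log(1+\sigma),\qquad \sigma/\delta\le1+\sigma.
$$

It therefore suffices to bound the risk by $C\delta/(m+1)$.

If $n\ge4d$, part (c) gives $(\mathbb E\|\Sigma_0-\Sigma\|^d)^{1/d}\le6\kappa\sigma$. Thus $\mathbb E\|\Sigma_0-\Sigma\|^2\le\delta^2$ in both cases, which settles $m<3$.

Let $m\ge3$. By (7), $d\ge5^{4m}$ and $\sigma^{12}\le d$. Hence $n\ge\sqrt d\ge25^m$ and $M\ge n/(8m)$. For $\bar\Sigma=\mathbb EW_M$ we obtain

$$
\|\bar\Sigma-\Sigma\|\le8\kappa m/n\le8\delta/m. \tag{9}
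$$

Define $\mathcal E=\{\|\bar\Sigma-\Sigma_0\|\le\delta\}$. This event is certain when $n<4d$. Otherwise $8\kappa m/n\le8\kappa\sigma$, and Markov's inequality gives

$$
\mathbb P(\mathcal E^c)\le\mathbb P(\|\Sigma_0-\Sigma\|>12\kappa\sigma)\le2^{-d}.
$$

Write $\mathcal P(A)=\sum_bV_bV_b^TAV_bV_b^T$. Let $\nu_b=\nu_{V_b^T\bar\Sigma V_b}$ and $\theta_{bk}=\int g_{bk}\,d\nu_b$, so that $\sum_b\nu_b=\nu_{\mathcal P(\bar\Sigma)}$. The next two lemmas control the localization error and the moment error.

**Lemma 6 (Localization)** *On $\mathcal E$, $\operatorname{dist}(\bar\Sigma,\mathcal P(\bar\Sigma))\le10\delta/m$.*

**Lemma 7 (Local moments)** *On $\mathcal E$, $\mathbb E\big[|\widehat\theta_{bk}-\theta_{bk}|\mid\Sigma_0\big]\le2p_b2^{-m}$ for all $b$ and $k\le k_0$.*

Condition on a pilot in $\mathcal E$. By Weyl's inequality, $\nu_b$ is supported in $J_b$. Rounding its atoms to the grid changes each moment by at most $p_b2^{-m}$. The optimality of $\widehat\nu_b$ and Lemma 7 then give

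$$
\mathbb E\sum_{k\le k_0}\Big|\int g_{bk}\,d(\widehat\nu_b-\nu_b)\Big|\le5k_0p_b2^{-m}.
$$

Apply Lemma 13 on $J_b$. The two measures have equal mass, so constant terms cancel, and

$$
\mathbb E\,\mathcal W(\widehat\nu_b,\nu_b)\le Cp_bm^2\delta\,(k_0^{-1}+k_02^{-m})\le Cp_b\delta/m.
$$

Summing over $b$ and using Lemma 6 and (9), the conditional mean of $d^{-1}\mathcal W(\widehat\nu,\nu_\Sigma)$ is at most $C\delta/m$.

For every pilot, the support constraints give $d^{-1}\mathcal W(\widehat\nu,\nu_\Sigma)\le3m^2\delta+\|\Sigma_0-\Sigma\|$. By Cauchy–Schwarz, the contribution of $\mathcal E^c$ is at most $3m^2\delta2^{-d}+\delta2^{-d/2}\le C\delta/m$.

Finally, $\widehat\lambda_j$ is a median of the quantile function of $\widehat\nu/d$ on $((j-1)/d,j/d)$. Unit masses at the $\widehat\lambda_j$ therefore form a closest measure to $\widehat\nu$ among sums of $d$ unit masses. Hence $\|\widehat\lambda-\lambda(\Sigma)\|_1\le2\mathcal W(\widehat\nu,\nu_\Sigma)$. ∎

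## Appendix B. Proof of Theorem 3

We apply Le Cam's method to two rotation invariant mixtures. The following lemma, proved in Appendix D, compares their densities. We write $dU$ for Haar probability measure on the unitary group.

**Lemma 8 (Comparison of unitary integrals)** *Let $N,K\ge2$ and $0<z\le1/200$. Let $A,A'$ be Hermitian $N\times N$ matrices of norm at most one, with $\operatorname{tr}A^p=\operatorname{tr}A'^p$ for all $p<K$. Suppose*

$$
\Psi(a)=N\sum_{j\ge1}z^j\operatorname{tr}(b_{j1}a\,b_{j2}a\cdots b_{jj}a),\qquad\|b_{ji}\|\le1, \tag{10}
$$

*where each trace is real for Hermitian $a$. Then, for an absolute constant $C$,*

$$
\left|\log\frac{\int e^{\Psi(UAU^*)}dU}{\int e^{\Psi(UA'U^*)}dU}\right|\le C\big(N^2(200z)^K+z^2\big).
$$

Below, $\epsilon>0$ is a sufficiently small constant depending on $L$, and $d_0$ is a sufficiently large constant chosen after $\epsilon$.

For $d\le d_0$, compare $I$ with $I+\epsilon n^{-1/2}(e_1e_2^T+e_2e_1^T)$. Both are correlation matrices. The Kullback–Leibler divergence between the samples is $O(\epsilon^2)$, and the spectra are at distance $2\epsilon/(d\sqrt n)$. This proves the theorem for such $d$. Assume henceforth that $d>d_0$, and set $N=\lfloor d/2\rfloor$.

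### B.1 Construction of the Hypotheses

For $K\ge3$, consider the two lists

$$
\big(\cos(2j\pi/K)\big)_{j=1}^K,\qquad\big(\cos((2j+1)\pi/K)\big)_{j=1}^K. \tag{11}
$$

Their power sums agree in all degrees below $K$, and each list sums to zero. The function $g(x)=(1-x^2)\cos(K\arccos x)/K$ is 2-Lipschitz on $[-1,1]$. Its sums over the two lists are $1/2$ and $-1/2$.

Let $\Lambda$ and $\Lambda'$ be $N\times N$ diagonal matrices containing the same number of copies of the first and second list respectively, padded with zeros. We will always use at least $N/(8K)$ copies, with $K\le C\log d$. Testing against $g$ gives $\|\lambda(\Lambda)-\lambda(\Lambda')\|_1\ge N/(16K)$.

For an amplitude $0<\eta\le\epsilon$, draw a Haar unitary $U$. Then draw $n$ circular complex Gaussian vectors with covariance $I+\eta U\Lambda U^*$. Call their joint law $\mathbb Q$, and define $\mathbb Q'$ using $\Lambda'$.

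Map each vector $x$ to $\sqrt2(\operatorname{Re}x,\operatorname{Im}x)$, appending an independent standard normal coordinate if $d$ is odd. Given $U$, the result is a real Gaussian sample. Its covariance $\Gamma$ has every eigenvalue of $I+\eta\Lambda$ twice, with one further eigenvalue equal to one if $d$ is odd. The two covariance spectra are thus nonrandom and at distance at least $\eta/(24K)$. If

$$
\operatorname{TV}(\mathbb Q,\mathbb Q')\le1/2, \tag{12}
$$

Le Cam's inequality bounds the risk in case 1 from below by $c\eta/K$.

For case 2, let $\Sigma$ be the correlation matrix of $\Gamma$. For small $\epsilon$, both matrices have norm at most $(1+\eta)/(1-\eta)\le L$. Also $\|\Sigma-\Gamma\|_F\le C\|\operatorname{diag}(\Gamma)-I\|_F$. Since $\operatorname{tr}\Lambda=0$,

$$
\mathbb E(U\Lambda U^*)_{jj}^2=\frac{\operatorname{tr}\Lambda^2}{N(N+1)}\le\frac1N.
$$

By (3), $\mathbb E\operatorname{dist}(\Sigma,\Gamma)\le C\eta/\sqrt d$ under either prior. This is negligible compared with $\eta/K$, so (12) gives the bound $c\eta/K$ in case 2 as well.

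### B.2 The Regime $n\ge N$

Take $\eta=\epsilon\sqrt{N/n}$, $K=\lceil3\log d\rceil$, and $\lfloor N/K\rfloor$ copies of (11). Let $S$ be the complex sample second moment matrix and let $a=U\Lambda U^*$. The conditional density of the sample is

$$
\pi^{-nN}e^{-n\operatorname{tr}(S-I)}\,e^{-n\operatorname{tr}h(\eta\Lambda)}\,e^{\Psi(a)},
$$

where

$$
h(x)=\log(1+x)+\frac1{1+x},\qquad\Psi(a)=-n\sum_{j\ge1}(-\eta)^j\operatorname{tr}\big((S-I)a^j\big).
$$

The Taylor coefficients of $h$ are bounded by one. Therefore

$$
n\,|\operatorname{tr}h(\eta\Lambda)-\operatorname{tr}h(\eta\Lambda')|\le4nN\eta^K\le4N^2\epsilon^K.
$$

By Lemma 10, there is an absolute $C_0\ge1$ such that $\|S-I\|\le C_0\sqrt{N/n}$ with probability at least $1-2e^{-N}$ under either mixture. On this event, $\Psi$ has the form (10) with $z=C_0\epsilon$, because

$$
(n/N)\,\eta^j\|S-I\|\le C_0\epsilon^j\le z^j.
$$

Choose $\epsilon$ so that $200z\le1/e$. Lemma 8 bounds the absolute log density ratio on this event by $C(d^{-1}+\epsilon^2)$. Consequently,

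$$
\operatorname{TV}(\mathbb Q,\mathbb Q')\le2e^{-N}+C(d^{-1}+\epsilon^2)\le1/2.
$$

The risk is at least $c\eta/K\ge c'R_{n,d}$.

### B.3 The Regime $n<N$

First suppose $\sqrt d\le n\le N/C_1$, where $C_1$ is a large absolute constant. Put

$$
r=\Big\lfloor\frac N{2n}\Big\rfloor,\quad D=N-rn,\quad\gamma=\frac nD,\quad\eta=\epsilon,\quad K=3+\Big\lceil\frac{4\log d}{\log(1/\gamma)}\Big\rceil.
$$

Then $r\le1/\gamma$, $rn\ge N/4$, $\gamma\le2/C_1$ and $K\le n$. Let $A,A'$ be $n\times n$ diagonal matrices containing $\lfloor n/K\rfloor$ copies of the respective lists (11), padded with zeros. Take $\Lambda=\operatorname{diag}(0_D,A,\dots,A)$ with $r$ blocks $A$, and define $\Lambda'$ likewise.

**Step 1. Reduction to one block.** The $N\times n$ data matrix has a left unitarily invariant law. Given its $n\times n$ Gram matrix, its conditional law is therefore the same under both hypotheses. Under $\mathbb Q$, the Gram matrix is distributed as

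$$
G_0+\sum_{i=1}^rZ_i^*(I+\eta A)Z_i.
$$

Here $G_0$ is standard complex Wishart with $D$ degrees of freedom, the $Z_i$ are $n\times n$ standard complex Gaussian matrices, and all are independent.

Replace $A$ by $A'$ one block at a time. Adding an independent matrix cannot increase total variation, and revealing an extra variable cannot decrease it. Hence

$$
\operatorname{TV}(\mathbb Q,\mathbb Q')\le r\operatorname{TV}\big((Z,Y),(Z,Y')\big),\qquad Y=G_0+\eta Z^*aZ. \tag{13}
$$

In this display $Z$ is a copy of $Z_1$, $a=UAU^*$ for an independent $n\times n$ Haar unitary $U$, and $Y'$ uses $A'$. We used the unitary invariance of $Z$ to insert $U$, and subtracted the revealed matrix $Z^*Z$.

**Step 2. Comparison for one block.** By Lemma 10, under either law the event

$$
\|Z\|^2\le Cn,\qquad\|Y-DI\|\le C\sqrt{Dn} \tag{14}
$$

has probability at least $1-4e^{-n}$. For large $C_1$, it implies $Y\succeq(D/2)I$ and $Y-\eta Z^*aZ\succ0$ for all Hermitian $a$ with $\|a\|\le1$.

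The Wishart density is $q(G)\propto\det(G)^{D-n}e^{-\operatorname{tr}G}$. Expanding the log determinant shows that, on (14), the density of $Y$ given $Z$ is $q(Y)\int e^{\Psi(UAU^*)}dU$, where

$$
\Psi(a)=\eta\operatorname{tr}(B_1a)-(D-n)\sum_{j\ge2}\frac{\eta^j}j\operatorname{tr}\big((B_2a)^j\big),
$$

$$
B_1=Z\big(I-(D-n)Y^{-1}\big)Z^*,\qquad B_2=ZY^{-1}Z^*.
$$

On (14), $\|B_1\|\le Cn\sqrt\gamma$ and $\|B_2\|\le C\gamma$. For $j\ge2$ we have $D\gamma^j=n\gamma^{j-1}\le n\gamma^{j/2}$. Thus $\Psi$ has the form (10) in dimension $n$, with $z=C_2\epsilon\sqrt\gamma$ for an absolute $C_2$. Since $\gamma^{K/2}\le d^{-2}$ and $rn^2\le d^2$, Lemma 8 and (13) give

$$
\begin{aligned}
\operatorname{TV}(\mathbb Q,\mathbb Q')&\le4re^{-n}+Cr\big(n^2(200z)^K+z^2\big)\\
&\le4de^{-\sqrt d}+C(200C_2\epsilon)^K+CC_2^2\epsilon^2\le1/2.
\end{aligned}
$$

The risk is at least $c\epsilon/K\ge c'\log(1/\gamma)/\log d\ge c''R_{n,d}$.

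**Step 3. Remaining sample sizes.** The minimax risk is nonincreasing in $n$. For $n<\sqrt d$, use the bound at $\lceil\sqrt d\rceil$, since both rates are of order one. For $N/C_1<n<N$, use the bound at $N$, since both rates are of order $1/\log d$. ∎

## Appendix C. Auxiliary Lemmas for the Estimator

### C.1 Proof of Lemma 5

We may take $A$ symmetric with zero diagonal. We may also assume $\Sigma\succ0$, by passing to $(1-t)\Sigma+tI$ and letting $t\downarrow0$.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put $\psi(x)=2\Phi(x/\varepsilon)-1$. Define

$$
F(x)=\sum_{j,k}A_{jk}\psi(x_j)\psi(x_k),\qquad u_j(x)=\sum_kA_{jk}\psi(x_k),
$$

so that $\partial_jF=2\psi'(x_j)u_j(x)$.

Take $G^\rho$ as in Lemma 11. The vectors $G$ and $G^\rho$ can be realized as conditionally independent and identically distributed given a common Gaussian component. Hence $\mathbb E\nabla F(G)\nabla F(G^\rho)^T$ is positive semidefinite. Lemma 11 and $\Sigma\preceq LI$ now give

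$$
\operatorname{Var}F(G)\le4L\sum_j\int_0^1\mathbb E\big[\psi'(G_j)\psi'(G_j^\rho)u_j(G)u_j(G^\rho)\big]d\rho.
$$

By $2xy\le x^2+y^2$ and exchangeability, replacing $u_j(G)u_j(G^\rho)$ by $u_j(G)^2$ can only increase the right side. Since $\int\psi'=2$,

$$
\mathbb E[\psi'(G_j^\rho)\mid G]\le\frac2{\sqrt{2\pi(1-\rho^2)}}.
$$

Integration over $\rho$ yields $\operatorname{Var}F(G)\le2\sqrt{2\pi}\,L\sum_j\mathbb E[\psi'(G_j)u_j(G)^2]$. Moreover,

$$
\mathbb E[\psi'(G_j)u_j(G)^2]=2\int\phi(y)\phi(\varepsilon y)\,\mathbb E[u_j(G)^2\mid G_j=\varepsilon y]\,dy.
$$

Letting $\varepsilon\downarrow0$, dominated convergence gives

$$
\operatorname{Var}(s^TAs)\le4L\sum_j\mathbb E\Big[\Big(\sum_{k\ne j}A_{jk}s_k\Big)^2\,\Big|\,G_j=0\Big]. \tag{15}
$$

Given $G_j=0$, the other coordinates are centered Gaussian, with covariance at most $LI$ and variances $1-\Sigma_{jk}^2$. Since $\sum_k\Sigma_{jk}^2\le L$, at most $2L$ of these variances are below $1/2$. The conditional correlation matrix of those coordinates has norm at most its trace, hence at most $2L$. The conditional correlation matrix of the remaining coordinates also has norm at most $2L$.

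The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. The full conditional correlation matrix thus has norm at most $4L$. By (5) applied to this matrix, the $j$-th expectation in (15) is at most $4L\sum_kA_{jk}^2$. ∎

### C.2 Proof of Lemma 6

Let $H=\bar\Sigma-\Sigma_0$. Let $Q$ project onto the eigenvectors of $\Sigma_0$ with eigenvalues outside the buffers, and put $H_1=QHQ$. Since $H-H_1=(I-Q)H+QH(I-Q)$, we have $\|H-H_1\|_*\le2\delta d/m$.

The map $\mathcal P$ fixes $\Sigma_0$ and is an average of orthogonal conjugations, so it contracts all three matrix norms. By (3), replacing $H$ by $H_1$ in both matrices of the lemma costs at most $4\delta/m$.

We remove the remaining off-diagonal blocks by a rotation of Schrieffer–Wolff type. Let $E=H_1-\mathcal P(H_1)$, so that $\|E\|\le2\delta$ and $\|E\|_F\le\delta\sqrt d$. Work in the eigenbasis of $\Sigma_0$, with eigenvalues $\mu_i$. If $E_{ij}\ne0$, a buffer separates $\mu_i$ and $\mu_j$, so $|\mu_i-\mu_j|\ge m\delta$. Set $S_{ij}=E_{ij}/(\mu_i-\mu_j)$ for these pairs and $S_{ij}=0$ otherwise. Then $S$ is antisymmetric,

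$$
\|S\|_F\le\sqrt d/m,\qquad S\Sigma_0-\Sigma_0S=-E.
$$

Write $\mathcal R_t(A)=e^{tS}Ae^{-tS}$. For $0\le t\le1$, we have $\|\mathcal R_t(A)-A\|_F\le2\|S\|_F\|A\|$. Furthermore,

$$
\mathcal R_1(\Sigma_0+H_1)-(\Sigma_0+\mathcal P(H_1))=\big(\mathcal R_1(H_1)-H_1\big)-\int_0^1\big(\mathcal R_t(E)-E\big)dt.
$$

The right side has Frobenius norm at most $6\delta\sqrt d/m$. Since $\mathcal R_1$ preserves eigenvalues, (3) completes the proof. ∎

### C.3 Proof of Lemma 7

Drop the indices $b,k$. Put $A_0=V^T\Sigma_0V$, $\bar A=V^T\bar\Sigma V$ and $H=\bar A-A_0$, so that $\|H\|\le\delta$. Given the pilot, the $p\times p$ matrices $\Delta_i=V^TW^{(i)}V-\bar A$ are independent and centered. By Assumption 4.1(b), their covariance operators are bounded by $v=8\kappa m/n$.

**Step 1. Symmetrized traces.** We claim that for fixed complex matrices $B_i$ of norm at most one,

$$
\mathbb E\Big|\frac1{r!}\sum_{\pi\in S_r}\operatorname{tr}(B_1\Delta_{\pi(1)}\cdots B_r\Delta_{\pi(r)})\Big|^2\le\beta_r:=\frac{v^r\,r\,p(p+1)\cdots(p+r-1)}{r!}. \tag{16}
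$$

Let $t_\pi$ be the coefficient tensor of the trace indexed by $\pi$, viewed as a linear form in $\Delta_1\otimes\cdots\otimes\Delta_r$. Covariance operators tensorize, so the left side is at most $v^r\|\sum_\pi t_\pi/r!\|_2^2$.

Let $\chi=(1\,2\cdots r)$ and $\chi_\pi=\pi\chi\pi^{-1}$. The tensor $t_\pi$ joins the column index of $\Delta_i$ to the row index of $\Delta_{\chi_\pi(i)}$ through one of the matrices $B_j$. Hence $\langle t_\pi,t_{\pi'}\rangle$ is a product of traces of contractions, one for each cycle of $\chi_{\pi'}^{-1}\chi_\pi$. Each trace has modulus at most $p$.

For fixed $\pi'$, the map $\pi\mapsto\chi_{\pi'}^{-1}\chi_\pi$ is $r$-to-one onto its image. The identity $\sum_{\pi\in S_r}p^{\#\mathrm{cycles}(\pi)}=p(p+1)\cdots(p+r-1)$ now proves (16).

**Step 2. Hoeffding decomposition.** We claim that

$$
\widehat\theta=P(\bar A)+\sum_{r=1}^m\frac1{r!\binom mr}\sum_{|I|=r}D^rP(\bar A)[(\Delta_i)_{i\in I}]. \tag{17}
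$$

Denote the right side by $\widetilde P(A_1,\dots,A_m)$, where $A_i=\bar A+\Delta_i$. This function is symmetric and affine in each argument, and $\widetilde P(A,\dots,A)=P(A)$ by Taylor's formula. Therefore

$$
|I|^mP\Big(\frac1{|I|}\sum_{i\in I}A_i\Big)=\sum_{i_1,\dots,i_m\in I}\widetilde P(A_{i_1},\dots,A_{i_m}).
$$

Inclusion–exclusion in (8) retains exactly the $m!$ tuples of distinct indices, which proves (17). The nonconstant terms in (17) are centered and mutually orthogonal.

**Step 3. Bias.** Let $F(A)=\operatorname{tr}g(A)$. Duhamel's formula gives

$$
D^jF(A)[H_1,\dots,H_j]=\operatorname{Re}\Big\{e^{-i\omega a}(i\omega)^j\,\mathbb E_{\pi,t}\operatorname{tr}\big(e^{i\omega t_0A}H_{\pi(1)}e^{i\omega t_1A}\cdots H_{\pi(j)}e^{i\omega t_jA}\big)\Big\}, \tag{18}
$$

where $\pi$ is uniform on $S_j$ and $t$ is uniform on the probability simplex. The matrix exponentials are unitary. Since $\omega\delta\le m/8$, Taylor's theorem yields

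$$
|\mathbb E\widehat\theta-\theta|=|P(\bar A)-F(\bar A)|\le\frac{p(\omega\delta)^{m+1}}{(m+1)!}\le p2^{-m}.
$$

**Step 4. Variance.** We have

$$
D^rP(\bar A)[\Delta_1,\dots,\Delta_r]=\sum_{j=0}^{m-r}\frac1{j!}D^{r+j}F(A_0)[\Delta_1,\dots,\Delta_r,H,\dots,H].
$$

In (18), condition on $t$ and on the positions of the $j$ copies of $H$. What remains is a symmetrized trace as in (16), with $\prod_i\|B_i\|\le\delta^j$. By Minkowski's inequality, the last display has $L^2$ norm at most $\omega^re^{\omega\delta}\beta_r^{1/2}$.

We use the bounds $\binom mr\ge m^r/(e^rr!)$ and $r\,p(p+1)\cdots(p+r-1)\le(p/d)(4d)^r$. The second holds because $p,r\le d$. By (17),

$$
\operatorname{Var}\widehat\theta\le e^{2\omega\delta}\sum_{r=1}^m\frac{\omega^{2r}\beta_r}{(r!)^2\binom mr}\le\frac pd\,e^{m/4}\sum_{r=1}^m\frac{(32e\kappa\,\omega^2\sigma^2)^r}{(r!)^2}.
$$

Now $\omega\sigma\le m(1+\sigma)/8$ and $\sum_rm^{2r}/(r!)^2\le e^{2m}$. Together with (7), these give

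$$
\operatorname{Var}\widehat\theta\le\frac pd\big(25\kappa(1+\sigma)^2\big)^m\le\frac p{\sqrt d}\le p^24^{-m}.
$$

Adding the bias and the standard deviation proves the lemma. ∎

## Appendix D. Proof of Lemma 8

Let $\tau=N^{-1}\operatorname{tr}$ and $\widetilde b=U^*bU$. A *word* of length $\ell\ge1$ and degree $p$ is a product

$$
w=\widetilde b_1A^{p_1}\cdots\widetilde b_\ell A^{p_\ell},\qquad\|b_i\|\le1,\quad p_i\ge0,\quad\sum_ip_i=p,
$$

with deterministic $b_i$. We also regard $\widetilde b$ and $A^p$ as words of length zero, with degrees $0$ and $p$. Their traces do not depend on $U$. Every word satisfies $|\tau(w)|\le1$. In this notation,

$$
\Psi(UAU^*)=N^2\sum_jz^j\tau(w_j),
$$

where $w_j$ has length and degree $j$.

Fix $t\in[0,1]$, and let $\mathbb E_t$ denote expectation under the probability measure proportional to $e^{t\Psi(UAU^*)}dU$. Primes indicate that $A$ is replaced by $A'$. Define

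$$
e_t(\ell,p)=\sup|\mathbb E_t\tau(w)-\mathbb E_t'\tau(w')|,
$$

where the supremum is over words of length $\ell$ and degree at most $p$. Then $e_t\le2$, and $e_t(0,p)=0$ for $p<K$.

**Step 1. Concentration.** For skew-Hermitian $E$, let $\partial_E$ denote differentiation along $Ue^{sE}$ at $s=0$. Then $\partial_E\widetilde b=\widetilde bE-E\widetilde b$. It follows that

$$
|\partial_E^2\Psi|\le N\sum_j4j^2z^j\|E\|_F^2\le\frac N4\|E\|_F^2,\qquad|\partial_E\tau(w)|\le\frac{2\ell}{\sqrt N}\|E\|_F.
$$

These functions are unchanged when $U$ is multiplied by a unit scalar, so their laws can be computed on $SU(N)$. Applying Lemma 12 to real and imaginary parts gives

$$
\mathbb E_t|\tau(w)-\mathbb E_t\tau(w)|^2\le32\ell^2/N^2. \tag{19}
$$

**Step 2. Loop equation.** Extend $\partial_E$ complex linearly to all matrices $E$. By cyclicity of the trace, $\partial_E\Psi=N\operatorname{tr}(E\mathcal D)$ with $\mathcal D=\sum_jz^j\mathcal D_j$. Each $\mathcal D_j$ is a signed sum of $2j$ products, each having $j$ factors of the form $\widetilde b$ and $j$ factors $A$.

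Haar invariance gives $\int\partial_E(w_{\alpha\beta}e^{t\Psi})dU=0$. Take $E$ to be the matrix unit $E_{\alpha\beta}$ and sum over $\alpha,\beta$, using

$$
\sum_{\alpha,\beta}(PE_{\alpha\beta}Q)_{\alpha\beta}=\operatorname{tr}P\operatorname{tr}Q.
$$

Writing $w=P_i\widetilde b_iQ_i$ for each $i$, with $P_1=I$, we obtain

$$
\mathbb E_t\tau(w)=\sum_{i=1}^\ell\mathbb E_t[\tau(P_i\widetilde b_i)\tau(Q_i)]-\sum_{i=2}^\ell\mathbb E_t[\tau(P_i)\tau(\widetilde b_iQ_i)]+t\,\mathbb E_t\tau(w\mathcal D). \tag{20}
$$

After cyclically merging adjacent factors of the same type, the four traces in the sums have lengths $i-1$, $\ell-i$, $i-1$ and $\ell-i+1$. All these lengths are below $\ell$, each occurs at most four times, and all degrees are at most $p$. The terms of $\tau(w\mathcal D_j)$ have length $\ell+j$ and degree $p+j$.

By (19), each expected product in (20) factorizes with error at most $32\ell^2/N^2$. There is no error when $\ell=1$, because both factors are then constant. Subtracting the primed equation gives, for $\ell\ge1$,

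$$
e_t(\ell,p)\le4\sum_{i<\ell}e_t(i,p)+\sum_{j\ge1}2jz^je_t(\ell+j,p+j)+\frac{128\ell^3}{N^2}\mathbb 1\{\ell\ge2\}. \tag{21}
$$

**Step 3. Contraction.** Put $\rho=1/(200z)\ge1$ and

$$
\Xi=\sup_{\ell,p\ge0}\frac{e_t(\ell,p)}{17^\ell(\rho^{p-K}+N^{-2})}\le2N^2.
$$

For $\ell=0$, the ratio is at most 2. For $\ell\ge1$, divide (21) by the denominator. The first term contributes at most $\Xi/4$. The second contributes at most $\Xi\sum_j2j(17/200)^j\le\Xi/4$. The third contributes at most 4. Hence $\Xi\le\Xi/2+4$, and

$$
e_t(\ell,p)\le8\cdot17^\ell(\rho^{p-K}+N^{-2}). \tag{22}
$$

It follows that $\sum_{j\ge2}z^je_t(j,j)\le C(\rho^{-K}+z^2N^{-2})$.

For $j=1$, apply (21) once more. Since $e_t(0,1)=0$, (22) gives

$$
z\,e_t(1,1)\le z\sum_{j\ge1}2jz^je_t(1+j,1+j)\le C(\rho^{-K}+z^2N^{-2}).
$$

Finally, the logarithm in the lemma equals

$$
N^2\int_0^1\sum_jz^j\big(\mathbb E_t\tau(w_j)-\mathbb E_t'\tau(w_j')\big)dt.
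$$

Its modulus is at most $C(N^2\rho^{-K}+z^2)$. ∎

## Appendix E. Standard Results

**Lemma 9 (Chen et al., 2015)** *Let $G$ be centered Gaussian with unit variances and covariance at most $LI$. For nonnegative measurable $h_j$,*

$$
\mathbb E\prod_jh_j(G_j)\le\prod_j\big(\mathbb Eh_j(G_j)^L\big)^{1/L}.
$$

**Lemma 10 (Vershynin, 2012)** *Let $x_1,\dots,x_k$ be i.i.d. in $\mathbb R^p$ with $\mathbb Ee^{v^Tx_1}\le e^{L\|v\|_2^2/2}$ for all $v$. With probability at least $1-2e^{-t}$,*

$$
\Big\|\frac1k\sum_ix_ix_i^T-\mathbb Ex_1x_1^T\Big\|\le CL\Big(\sqrt{\frac{p+t}k}+\frac{p+t}k\Big).
$$

Integrating the tail bounds the $L^p$ norm of the left side by $CL(\sqrt{p/k}+p/k)$. The complex version follows by separating real and imaginary parts.

**Lemma 11 (Gaussian covariance identity; Houdré and Pérez-Abreu, 1995)** *Let $G,G'$ be independent $N(0,\Sigma)$ vectors and let $G^\rho=\rho G+\sqrt{1-\rho^2}\,G'$. For smooth $F$ with bounded gradient,*

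$$
\operatorname{Var}F(G)=\int_0^1\mathbb E\big[\nabla F(G)^T\Sigma\nabla F(G^\rho)\big]d\rho.
$$

**Lemma 12 (Bakry–Émery criterion; Anderson et al., 2010, Section 4.4)** *Equip $SU(N)$ with the Frobenius metric, for which its Ricci curvature is $N/2$. Let $\Psi$ be smooth with Hessian of norm at most $N/4$. Under the probability measure proportional to $e^\Psi dU$, every smooth real $g$ satisfies $\operatorname{Var}g\le(4/N)\,\mathbb E\|\nabla g\|^2$.*

**Lemma 13 (Jackson's theorem)** *If $g$ is 1-Lipschitz on $[a,a+h]$ and $k_0\ge1$, there are coefficients $\alpha_k$, with $|\alpha_k|\le Ch$ for $k\ge1$, such that*

$$
\sup_{x\in[a,a+h]}\Big|g(x)-\sum_{k=0}^{k_0}\alpha_k\cos\frac{\pi k(x-a)}h\Big|\le\frac{Ch}{k_0}.
$$

The coefficient bound holds because the approximant of $g-g(a)$ has supremum norm at most $Ch$.
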